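# ASYMPTOTICALLY OPTIMAL SYNTHESIS OF CIRCUITS FROM AN ARBITRARY FINITE COMPLETE SET OF MULTIPOSITION ELEMENTS

Claude

*Autonomous unpublished manuscript*

It is proved that, for every finite complete set of $k$-valued logical elements with positive weights, the least circuit weight sufficient to realize every function of $n$ variables is asymptotic to $\rho k^n/n$. The constant $\rho$ is the infimum of the cost per linearly independent signal route. For rational weights it can be computed to any accuracy. This extends Lupanov's theorem from two-valued to $k$-valued logic. The proof uses two known theorems on free groups.

## INTRODUCTION

V. I. Shestakov [1] showed how to find the functions that govern a sequential system of multiposition relays. His motive was economy of equipment. In the same issue, Berends and Tal' [2] observed that a larger set of standard elements may be preferable to a smaller one, although both realize all functions. Both papers lead to the same question: how much equipment does a given set of multiposition elements require?

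For two-position elements the answer is classical. Following Shannon [3], Lupanov [4] proved that the hardest function of $n$ variables requires weight asymptotic to $\rho_0 2^n/n$, where

$$\rho_0=\min_{m(g)\ge 2}\frac{w(g)}{m(g)-1}. \tag{1}$$

Here $w(g)$ is the weight of the element $g$ and $m(g)$ is the number of its inputs, all assumed essential.

For $k\ge3$ the order of growth is known to be $k^n/n$, but the constant is harder to find. An element may ignore a distinction made by the element that feeds it, and different elements may read different parts of one signal. The dependence on the basis was studied by V. A. Orlov [5, 6]. To my knowledge, the asymptotic value has been found only under additional conditions on the basis, and it was not known whether it exists in general.

We solve the problem for every finite complete basis. In general the constant is given neither by (1) nor by the least cost per essential variable. One must also count the information stored in the connections between elements. Its amount turns out to be the rank of a subgroup of a free group.

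The proof uses theorems of Jaikin-Zapirain [7] and Kielak [8], stated in Appendix 1°. The division of a circuit into a store, a selector and a decoder follows Lupanov's principle of local coding [10]. Linearly independent paths were used as a measure of programs by McCabe [11]. The count of permutations in Appendix 4°a is related to work on word maps [12–14], and no novelty is claimed for that count by itself.

## 1. Circuits and Their Live Routes

### a. Statement of the Problem

Let $E=\{0,\dots,k-1\}$, $k\ge2$. A *basis* $B$ is a finite set of functions $g:E^{m(g)}\to E$, $m(g)\ge1$, with weights $w(g)>0$. A constant is treated as a function of one variable.

A *circuit* $C$ is an acyclic network of elements realizing functions from $B$. Each input of an element is fed, through its own wire, by a variable or by another element. Fan-out is unrestricted. Some $o(C)\ge1$ elements are *outputs*, and each of them feeds one additional *output wire*. We always assume that an output can be reached from every element. The total weight of the elements is $w(C)$.

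The basis is *complete* if every function $E^n\to E$ is realized by some circuit. Let $L_B(n,q)$ be the least $W$ such that every system of $q$ functions of $n$ variables can be read from the outputs of a circuit of weight at most $W$.

### b. The Rank of a Circuit

The graph $\Gamma(C)$ has as vertices the elements and one pole $*$. Its edges are the wires, directed **against** the signals. Output wires begin at $*$, and wires fed by variables end at $*$. A *route* is a directed path from $*$ to $*$ with no intermediate visit to $*$.

Unfold the circuit at an output into a formula, and give each leaf of the formula its own variable. The leaves correspond to the routes starting at that output. A route is *live* if the formula depends essentially on the variable of its leaf.

The *rank* $\operatorname{rk}C$ is the dimension of the subspace of $\mathbb Q^{\text{wires}}$ spanned by the indicator vectors of the live routes.

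### c. The Graph of Views

For an element or variable $u$, let $A_u$ be the set of values of its unfolded formula. Thus $A_u=E$ for a variable. If $v$ realizes $g$ and is fed by $u_1,\dots,u_m$, then $A_v=g(A_{u_1}\times\dots\times A_{u_m})$.

Given an equivalence $\theta$ on $A_v$, define an equivalence $\theta^i$ on $A_{u_i}$. It identifies $\alpha$ and $\beta$ when

$$g(c_1,\dots,\alpha,\dots,c_m)\ \theta\ g(c_1,\dots,\beta,\dots,c_m)\quad\text{for all }c_j\in A_{u_j},\ j\neq i .$$

Changing the arguments one at a time gives

$$\alpha_i\,\theta^i\,\beta_i\ \text{ for all } i\quad\Longrightarrow\quad g(\alpha_1,\dots,\alpha_m)\ \theta\ g(\beta_1,\dots,\beta_m). \tag{2}$$

Call an equivalence *nontrivial* if it has at least two classes. If $\theta$ is trivial, so is every $\theta^i$. If $\theta$ is nontrivial, then by (2) so is some $\theta^i$.

Start with equality at an output and apply the rule $\theta\mapsto\theta^i$ along a path. By induction, the equivalence reached at a node of the unfolded formula identifies exactly those values that give the same output for all values of the leaves outside that node's subformula. Hence a route is live if and only if the equivalence at its end is nontrivial.

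A pair $(v,\theta)$ reached in this way, with $v$ an element and $\theta$ nontrivial, is a *view* of $v$. The graph $\Delta(C)$ has as vertices the views and the pole $*$. Its edges are the following:

- an edge from $*$ to $(v,=)$ for each output $v$ with $|A_v|\ge2$;
- for each view $(v,\theta)$ and each $i$ with $\theta^i$ nontrivial, an edge to $(u_i,\theta^i)$, or to $*$ if $u_i$ is a variable.

Every edge of $\Delta$ lies on a directed path from $*$ to $*$. Under the natural map $\Delta\to\Gamma$, such paths with no intermediate visit to $*$ give exactly the live routes.

## 2. The Fundamental Theorems

A *switch* is the function of $x,y,z$ that equals $x$ for $z=0$ and $y$ otherwise. Fix a number $a$ that is at least the weight of some circuit realizing a switch. Put

$$\|C\|=w(C)+a\,o(C),\qquad \rho_B=\inf_{\operatorname{rk}C>0}\frac{\|C\|}{\operatorname{rk}C}. \tag{3}$$

The rank is at most the number of wires, which is $O(\|C\|)$. A circuit realizing a nonconstant function has a live route. Therefore $0<\rho_B<\infty$.

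**Theorem 1.** *Let $B$ be a finite complete basis of $k$-valued logic with positive weights. Then, as $n\to\infty$, uniformly in $1\le q\le n$,*

$$L_B(n,q)\sim\rho_B\,\frac{q\,k^n}{n}.$$

*For every $\varepsilon>0$, the fraction of systems realizable with weight at most $(1-\varepsilon)\rho_Bqk^n/n$ tends to zero.*

In particular, $\rho_B$ does not depend on the choice of $a$.

The case $q=1$ is the problem of Shannon and Lupanov. The general case covers the systems $\mathbf y(t+1)=\mathbf f(\mathbf x(t),\mathbf y(t))$ of [1] with $q$ relays and $n-q$ external signals. It gives the asymptotic weight of the logical part for almost all such systems.

Formula (3) involves infinitely many circuits, so an enumeration of circuits approaches $\rho_B$ only from above. The constant can nevertheless be computed.

**Theorem 2.** *There is an algorithm which, given the tables and positive rational weights of a finite complete basis $B$ and a rational $\varepsilon>0$, finds $\rho_B$ with error at most $\varepsilon$.*

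The proofs are in the Appendix. The method of synthesis is as follows. We take a circuit that nearly attains (3), make many copies of it, and permute the corresponding wires among the copies. Each independent live route stores about one permutation. The stored information is read by applying a few test inputs and hashing the responses. The lower bound shows that no circuit stores asymptotically more.

## 3. Examples

**Example 1.** The rank does not exceed the cycle rank of $\Gamma$, which is $o(C)+\sum_v(m(v)-1)$. Taking $a\ge\rho_0$ gives $\rho_B\ge\rho_0$.

Suppose that all routes are live in every tree built from an element attaining (1). A tree of $N$ such elements has $N(m-1)+1$ routes with distinct last wires, so $\rho_B=\rho_0$. For $k=2$ and essential inputs this condition always holds, and we recover Lupanov's theorem.

It also holds for the basis consisting of Webb's operation $\max(x,y)+1 \pmod k$, used in [1]. Indeed, every subformula takes all values, and setting one argument to $0$ transmits the other injectively. Thus asymptotically $k^n/n$ Webb elements are necessary and sufficient.

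**Example 2.** Let $k=8$, and write a value as three bits, $x=(x',x'',x''')$. The basis consists of

$$g(x,y,z,u)=(x'\oplus y',\ z''\oplus y',\ u')$$

with weight 1, and Webb's operation with a sufficiently large weight. We also take $a$ sufficiently large. Formula (1) gives $1/3$. We show that $\rho_B=1/2$.

Let a circuit have $G$ elements $g$ and $G'$ Webb elements. Both operations are onto, so all $A_u=E$. Call an element $g$ *ordinary* if it is not an output and feeds no Webb element. There are at most $3G'+o(C)$ other elements.

Since $g$ reads one bit of each argument, an ordinary element has at most two views, namely its first bit and its second bit. Each has two outgoing edges in $\Delta$. The rank is at most the cycle rank of $\Delta$, so

$$\operatorname{rk}C\le o(C)+\sum_{\text{views}}(\text{out-degree}-1)\le 2G+O(G'+o(C))\le2\|C\|.$$

For the converse, take an $s\times s$ array of elements $g$. The element $(i,j)$ receives $x$ from $(i-1,j)$ and $z$ from $(i,j-1)$ whenever these exist. All other inputs are variables. The elements with $i=s$ or $j=s$ are outputs.

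For $i,j<s$, two live routes end with the $y$-wire of $(i,j)$. One arrives along $x$-wires and the other along $z$-wires. In a linear combination of these routes, the coefficients of the $x$-wires and $z$-wires are the partial sums of the coefficients of the routes. The routes are therefore independent. Hence $\operatorname{rk}C\ge2(s-1)^2$, while $\|C\|=s^2+O(s)$, and $\rho_B=1/2$.

Counting essential variables also gives a wrong answer here. Call a wire live if it lies on a live route. An ordinary element with one view receives two live wires and feeds at least one. With two views it receives three and feeds at least two. Summing over the elements, at most $G+O(G'+o(C))\le\|C\|$ live wires are fed by variables. The cost per essential variable is thus at least 1, which is twice the true constant.

## SUMMARY

1. For every finite complete basis of $k$-valued logic with positive weights, the hardest function of $n$ variables requires weight asymptotic to $\rho_Bk^n/n$. So do almost all functions.
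2. The constant is the infimum (3) of the cost per independent live route.
3. For rational weights, the constant can be computed to any prescribed accuracy.

## APPENDIX

We write $\rho=\rho_B$.

### 1°. Lifts of a Circuit and Two Theorems on Free Groups

Let $\Omega$ be a finite set, and assign a permutation $\sigma_e$ of $\Omega$ to each wire $e$ of $C$. The corresponding *lift* has elements $(v,\omega)$ and wires $(e,\omega)$, $\omega\in\Omega$. If $e$ leads in $\Gamma$ from $v$ to $u$, then $(e,\omega)$ leads from $(v,\omega)$ to $(u,\omega\sigma_e)$. When $v=*$, it is an output wire. When $u=*$, it is fed by a variable $z_{e,\omega\sigma_e}$.

The lift has cost $|\Omega|\,\|C\|$. Its unfolded formulas are those of $C$, so its live routes are exactly the copies of the live routes of $C$.

Fix a spanning tree of $\Gamma$, and call the remaining $N$ wires *letters*. They freely generate $F=\pi_1(\Gamma,*)$. Distinct routes are distinct reduced loops, hence distinct elements of $F$. Define

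$$r(C)=\text{the least rank of a subgroup of }F\text{ containing all live routes}.$$

A right action of $F$ on $\Omega$ defines a lift $C_\Omega$: the letters act as prescribed, and the tree wires act trivially. If a route $P$ has first wire $e$ and last wire $e'$, then its copy starting with $(e,\omega)$ ends at the variable $z_{e',\omega P}$.

The *Schreier graph* of the action has an edge from $\omega$ to $\omega e$ for each $\omega\in\Omega$ and each letter $e$. We identify this edge with the wire $(e,\omega)$. A *live path* in this graph is a path that spells a live route.

Let $T$ be the Cayley tree of $F$. Its rational 1-chains form the left module $(\mathbb QF)^N$. For $P\in F$, let $\partial P$ be the chain of the path from $1$ to $P$, that is, the row of Fox derivatives of $P$. Let $\mathcal D\supset\mathbb QF$ be Linnell's division ring [15].

**Theorem A** (Jaikin-Zapirain [7]). *For $P_1,\dots,P_l\in F$, the rank over $\mathcal D$ of the matrix with rows $\partial P_j$ equals the least rank of a subgroup of $F$ containing $P_1,\dots,P_l$.*

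This combines Theorem 1.1, Corollary 1.2 and the remark after Corollary 1.5 of [7]. In the language used there, the $L^2$-closure of $\langle P_1,\dots,P_l\rangle$ attains the least rank, is $L^2$-independent, and has the same $\mathcal D$-span of Fox derivatives.

**Theorem B** (Kielak [8, Theorem 5.2]; see also [9]). *Let $F$ be a nontrivial finitely generated free group, and let $J$ be an $r\times r$ matrix over $\mathbb QF$ that is invertible over $\mathcal D$. There exist a subgroup $F_1$ of finite index and an epimorphism $\psi:F_1\to\mathbb Z$ with the following property. The endomorphism $\xi\mapsto\xi J$ of the left $\mathbb QF_1$-module $(\mathbb QF)^r$ becomes bijective after extension of scalars to the Novikov ring of $(F_1,\psi)$.*

Here the Novikov ring consists of the series $\sum_{g\in F_1}c_gg$, $c_g\in\mathbb Q$, with only finitely many terms above any given value of $\psi$. The statement is Kielak's theorem for a complex with two terms. It applies because free groups are residually finite rationally solvable. The theorem supplies a nonempty open cone of characters, and we take an integral one.

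### 2°. Recovery of the Wires from the Live Routes

**Lemma 1.** *For every circuit $C$ and every $\delta\in(0,1)$, there exist a nonempty finite $F$-set $V$ and a list $e_1,\dots,e_R$ of distinct edges of its Schreier graph $X$ such that:*

1. *$R\ge(1-\delta)\,r(C)\,|V|$;*
2. *each $e_j$ is homotopic, with fixed ends, to a path composed of live paths, unlisted edges and the edges $e_1,\dots,e_{j-1}$, traversed in either direction.*

*Proof.* We may assume $r=r(C)>0$. By Theorem A, the matrix of the rows $\partial P$, $P$ live, has an $r\times r$ submatrix $J$ invertible over $\mathcal D$. Call an edge of $T$ *principal* if its letter corresponds to a column of $J$.

Take $F_1$ and $\psi$ from Theorem B, and choose representatives $\tau$ of the cosets $F_1\tau$. Give the vertex $g\tau$, $g\in F_1$, the height $\psi(g)$. Give each edge the height of its initial vertex. Since $F_1$ has finitely many orbits, the variation of height along a live path is uniformly bounded.

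Let $e$ be a principal edge. By Theorem B, there is a formal linear combination of live paths, with finitely many terms above any height, whose restriction to the principal edges equals $e$. Discard the paths lying entirely below $e$. What remains is a finite combination, equal to $e$ plus a combination of nonprincipal edges and lower principal edges.

Take boundaries. The difference of the ends of $e$ lies in the span of the differences of the ends of finitely many live paths, nonprincipal edges and lower principal edges. These pieces therefore connect the ends of $e$. Otherwise, the indicator function of a connected component would separate the ends of $e$ while vanishing on all the other differences. Since $T$ is a tree, the connecting path is homotopic to $e$.

Choose such a path for one edge in each $F_1$-orbit of principal edges, and translate it to the others. There is then a number $b$ such that the lower principal edges used lie at most $b$ below $e$.

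For $M>b/\delta$, put $F_2=\psi^{-1}(M\mathbb Z)$, $V=F_2\backslash F$ and $X=F_2\backslash T$. Heights in $X$ are defined modulo $M$, and each residue belongs to $r|V|/M$ principal edges. List those with residues $b,\dots,M-1$, in increasing order of residue. Both assertions follow. ∎

**Lemma 2.** *For every circuit, $\operatorname{rk}C\le r(C)\le\|C\|/\rho$.*

*Proof.* The image in $H_1(\Gamma;\mathbb Q)\subset\mathbb Q^{\text{wires}}$ of a subgroup of rank $r(C)$ spans a space of dimension at most $r(C)$. This gives the first inequality.

For the second, take $V$ from Lemma 1. Project the span of the live routes of $C_V$ onto the coordinates $e_1,\dots,e_R$. Homotopic paths have equal chains, so by induction on $j$ the image contains the $j$th basis vector. Hence $\operatorname{rk}C_V\ge R$, and (3) gives

$$\rho\,(1-\delta)\,r(C)\,|V|\le\|C_V\|=|V|\,\|C\|.$$

Let $\delta\to0$. ∎

### 3°. The Proof of the Lower Bound in Theorem 1

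Let $C$ realize a system of $q\le n$ functions of $n$ variables, with $w(C)\le W$ and $o(C)\le q$. In this section the implied constants depend only on $B$ and $a$.

**a. The graph of views determines the system.** Label each view of $v$ with the function of $v$. Label each edge leaving a view with its input number and, if it ends at $*$, with its variable. For every input $i$ with $\theta^i$ trivial, record a constant from $A_{u_i}$.

With these labels, $\Delta$ is a circuit with constants. By (2) and induction, its value at $(v,\theta)$ belongs to $A_v$ and is $\theta$-equivalent to the value of $C$ at $v$. Each of the $q$ functions is therefore either constant or realized at a vertex $(v,=)$ of $\Delta$.

An element has boundedly many views, so $\Delta$ has $O(W)$ edges.

**b. The graph of views lies over a graph of small cycle rank.** For each vertex $x$ of $\Delta$, choose directed paths $\alpha_x$ from $*$ to $x$ and $\beta_x$ from $x$ to $*$, both empty for $x=*$. The group $\pi_1(\Delta,*)$ is generated by the loops

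$$\alpha_xe\alpha_y^{-1}=(\alpha_xe\beta_y)(\alpha_y\beta_y)^{-1},$$

where $e$ is an edge from $x$ to $y$. Its image in $F$ is therefore generated by live routes.

Let $K\le F$ be a subgroup of rank $r(C)$ containing the live routes. The map $\Delta\to\Gamma$ lifts to the covering of $\Gamma$ corresponding to $K$. Let $Q$ be the image of this lift. It is a connected graph with $O(W)$ edges. Being a subgraph of the covering, it has cycle rank at most $r(C)$. By Lemma 2, this is at most $(W+aq)/\rho$.

**c. Counting.** To specify the rooted directed graph $Q$, we give an oriented spanning tree, the multiset of initial vertices of the remaining edges, and the terminal vertices of those edges. The first two items have $2^{O(W)}$ possibilities. Hence there are at most $2^{O(W)}(cW)^{(W+aq)/\rho}$ graphs $Q$, where $c$ is a constant.

Now fix $Q$. The views over one of its nonroot vertices belong to a single element, so there are boundedly many of them. That vertex also has boundedly many outgoing edges. Each input of each view thus has $n+O(1)$ possibilities: a variable, a constant, or a view over the end of an outgoing edge. Consequently the labelled graph $\Delta$ has $n^{O(W)}$ possibilities. The $q$ functions are then specified in at most $(cW)^q$ ways.

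The logarithm to base $k$ of the number of systems realized is therefore at most

$$\Big(\frac{W+aq}{\rho}+q\Big)\log_k(cW)+O(W\log n).$$

For $W=(1-\varepsilon)\rho qk^n/n$ this is $(1-\varepsilon+o(1))qk^n$. Since there are $k^{qk^n}$ systems, the lower bound and the last assertion of Theorem 1 follow. ∎

### 4°. The Proof of the Upper Bound in Theorem 1

It suffices to realize one function $f:E^n\to E$. Fix a circuit $C$ with $\operatorname{rk}C>0$ and a number $\delta\in(0,1)$. Take $V$, $X$ and $R$ from Lemma 1. Let $d=|V|$, let $\lambda$ be the number of routes of $C$, and put

$$D=\lfloor k^{\,n-\sqrt n}\rfloor .$$

The implied constants may depend on $B$, $a$, $C$ and $\delta$, but not on $f$ or $n$.

**a. The blocks.** Assign to each of the $Nd$ edges $e$ of $X$ a permutation $\pi_e$ of $\{1,\dots,D\}$. This defines an action of $F$ on $\Omega=V\times\{1,\dots,D\}$: a move along $e$ in the first coordinate applies $\pi_e$ to the second. Call the lift $C_\Omega$ a *block*. All blocks have weight $dD\,w(C)$, the same $\mu=dD\,o(C)$ output wires and the same $O(D)$ variables.

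We claim that the blocks realize at least

$$(D!)^R\,2^{-O(D)} \tag{4}$$

distinct maps.

Choose the $\pi_e$ independently and uniformly. A nonempty reduced word of length $l$ in these permutations fixes a given point with probability at most $l^2/(D-l)$. Indeed, until a point is repeated, each step uses a previously unexposed value of a permutation or its inverse. That value is an already visited point with probability at most $l/(D-l)$.

Call $\omega\in\Omega$ *exceptional* if $\omega P=\omega P'$ for two distinct routes $P,P'$. The reduced form of $PP'^{-1}$ traces a nonempty reduced path in $X$. Hence the expected number of exceptional points is $O(1)$. At least half of the assignments $\pi$ therefore have $O(1)$ exceptional points. We keep only these.

Suppose the map realized by the block is known. For nonexceptional $\omega$, the formula at an output $(e,\omega)$ has distinct variables at its leaves. Its essential variables are then exactly the ends of its live routes. This leaves at most $\lambda$ possibilities for $\omega P$, for each live $P$. The exceptional points and their images can be listed in $D^{O(1)}$ ways. Thus the family of maps $\omega\mapsto\omega P$, $P$ live, has at most $2^{O(D)}$ possibilities.

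This family gives the product of the permutations along every live path in $X$. If the permutations on the $Nd-R$ unlisted edges are also given, Lemma 1 determines $\pi_{e_1},\dots,\pi_{e_R}$ in turn. One map therefore arises from at most $2^{O(D)}(D!)^{Nd-R}$ of the assignments kept. This proves (4).

**b. The tests.** There exist $s=O(\log D)=O(n)$ input vectors $\xi_1,\dots,\xi_s$ that exhibit every combination of values on every set of $2\lambda$ variables. Random vectors suffice, since they fail with probability at most $O(D)^{2\lambda}k^{2\lambda}(1-k^{-2\lambda})^s$.

Each output of a block depends on at most $\lambda$ variables. Hence blocks $S$ realizing different maps have different *response tables*

$$(S(\xi_1),\dots,S(\xi_s))\in(E^\mu)^s.$$

By (4), the set $\mathcal T$ of response tables satisfies $\log_k|\mathcal T|\ge(1-o(1))RDn$.

**c. Equalizing the branching.** For $j=s,s-1,\dots,1$, classify the prefixes of length $j-1$ in the current set of tables by the integer part of $\log_k$ of the number of their possible next entries. There are at most $\mu+1$ classes. Retain the class containing the most tables, and denote its index by $b_j$. This does not change the number of continuations of any surviving longer prefix.

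In the resulting set $\mathcal T'$, every prefix of length $j-1$ has between $k^{b_j}$ and $k^{b_j+1}$ possible next entries. Consequently

$$|\mathcal T|(\mu+1)^{-s}\le|\mathcal T'|\le k^{\sum_j(b_j+1)}.$$

Put $h_j=\max(0,b_j-n)$ and $h=\sum_jh_j$. Then

$$h\ge\log_k|\mathcal T|-O(n^2)\ge(1-o(1))RDn. \tag{5}$$

Let $t=\lceil k^n/h\rceil=O(k^{\sqrt n})$. Pad the list of values of $f$ and cut it into $t$ pieces of length $h$. Cut the $i$th piece into words $\varphi_{i1},\dots,\varphi_{is}$ of lengths $h_1,\dots,h_s$.

**d. The decoding functions.** We use pairwise independent hashing [16]. Encode $u\in E^\mu$ as a vector $\bar u\in\{0,1\}^{k\mu}$ by the indicators of the values of its coordinates. For independent uniform $\alpha_\nu,\beta_l\in\mathbb Z/k$, put

$$\eta_l(u)=\beta_l+\sum_{\nu=1}^{k\mu}\alpha_{l+\nu}\,\bar u_\nu \pmod k,\qquad l=1,\dots,\mu. \tag{6}$$

Let $u\ne u'$, and let $\nu_0$ be the last position in which their encodings differ. Then $\eta_l(u)-\eta_l(u')$ equals $\pm\alpha_{l+\nu_0}$ plus a combination of coefficients with smaller indices. The vector of differences is thus uniform. Because of the $\beta_l$, the vectors $\eta(u)$ and $\eta(u')$ are independent and uniform.

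We construct $t$ tables of $\mathcal T'$ simultaneously, one entry at a time. Suppose their first $j-1$ entries have been chosen. If $h_j=0$, continue them arbitrarily within $\mathcal T'$.

If $h_j>0$, choose a new random function (6). For the $i$th table, count the possible next entries $u$ for which $\eta(u)$ begins with $\varphi_{ij}$. This count has mean at least $k^n$ and variance at most its mean. By Chebyshev's inequality it is zero with probability at most $k^{-n}$. Since $t<k^n$, some function $\eta^{(j)}$ serves all $t$ tables. Fix it and choose the next entries accordingly.

We obtain blocks $S_1,\dots,S_t$ such that $\eta^{(j)}(S_i(\xi_j))$ begins with $\varphi_{ij}$ for all $i$ and $j$.

**e. The circuit.** If $f(x)$ is the $l$th symbol of $\varphi_{ij}$, then

$$f(x)=\eta_l^{(j)}\big(S_i(\xi_j)\big).$$

By completeness, every function of a bounded number of variables has bounded cost. The circuit consists of five parts.

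1. Compute $i,j,l$ from $x$ by division by $h$ and comparison with the sums $h_1+\dots+h_j$. Form the indicator signals of the values of $i$ and $j$. The cost is $t\,n^{O(1)}$.
2. Produce $\xi_j$ and the coefficients of $\eta^{(j)}$. These are $O(D)$ symbols, each selected from $s$ constants. The cost is $O(Dn)$.
3. Apply $\xi_j$ to all $t$ blocks. The cost is $tdD\,w(C)$.
4. Select the response of $S_i$ with $\mu$ chains of $t-1$ switches. The cost is at most $tdD\,a\,o(C)$.
5. Shift the coefficient lists by $l$ places, using $O(\log D)$ layers of $O(D)$ switches, and evaluate the single sum (6). The cost is $O(Dn)$.

The total is at most $tdD\|C\|+(D+t)n^{O(1)}$, and the second term is $o(k^n/n)$. By (5) and Lemmas 1 and 2, the first term is at most

$$(1+o(1))\frac{d\,\|C\|}{R}\cdot\frac{k^n}{n}\le(1+o(1))\frac{\|C\|}{(1-\delta)\operatorname{rk}C}\cdot\frac{k^n}{n}.$$

Since $C$ and $\delta$ were arbitrary, Theorem 1 is proved. ∎

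### 5°. The Proof of Theorem 2

A rational value of $a$ can be found by enumerating circuits. It suffices to compute the positive number

$$\gamma=1/\rho=\sup_C\frac{\operatorname{rk}C}{\|C\|}$$

to any accuracy. Below, $|C|$ is the number of wires, and the implied constants are computable from $B$ and $a$.

**a. Lifts that preserve the rank.** Choose a nonzero minor of order $\operatorname{rk}C$ in the incidence matrix of live routes and wires. Let $p$ be a prime not dividing it. Consider a lift $\widetilde C$ in which $\Omega=G$ is a finite $p$-group and all $\sigma_e$ are right multiplications. Then

$$\operatorname{rk}\widetilde C\ge|G|\operatorname{rk}C. \tag{7}$$

Indeed, modulo $p$ the corresponding submatrix for $\widetilde C$ is the regular representation of a square matrix over $\mathbb F_p[G]$ whose augmentation is invertible. The augmentation ideal is nilpotent, so the matrix itself is invertible.

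**b. Bounding the depth and fan-out.** Let $\mathcal C_M$ be the class of circuits in which each route contains at most $M$ elements and each element feeds at most $M$ wires. This class is closed under lifts.

To *cut* an element $v$, make it an output and reconnect to new variables all wires by which it fed other elements. The cost increases by at most $a$. Live routes avoiding $v$ or starting at $v$ remain live. Any other live route through $v$ splits into two live routes, because the new variables can take the values previously supplied by $v$. The old live routes thus lie in the span of the new ones and the output wire of $v$. The rank therefore falls by at most 1.

Given $C$, apply (7) with $G=\mathbb Z/p^j$, $p^j\ge M$, and with every $\sigma_e$ equal to the addition of 1. Cut the elements $(v,\omega)$ for which $\omega\in\{0,\dots,p^j-1\}$ is divisible by $M$. Also cut the elements feeding more than $M$ wires. There are $O(\|\widetilde C\|/M)$ cuts, and the result belongs to $\mathcal C_M$. Hence

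$$\sup_{C\in\mathcal C_M}\frac{\operatorname{rk}C}{\|C\|}\ge\gamma-O(1/M). \tag{8}$$

**c. A local approximation to the rank.** We use Lück's argument [17]. For $C\in\mathcal C_M$, let $A$ be the incidence matrix of live routes and wires, and put $Z=A^{\mathsf T}A$. The row and column sums of $A$ are bounded in terms of $M$ and $B$. Thus the eigenvalues of $Z$ lie in $[0,\Lambda]$ for a computable integer $\Lambda\ge2$.

The product of the nonzero eigenvalues is a positive integer. For $0<\zeta<1$, at most $|C|\log\Lambda/\log(1/\zeta)$ of them therefore lie below $\zeta$. Choosing $\zeta$ small and then $\nu$ large, we obtain a polynomial $\Phi(x)=1-(1-x/\Lambda)^\nu$ such that

$$0\le\operatorname{rk}C-\operatorname{tr}\Phi(Z)\le|C|/M\qquad(C\in\mathcal C_M). \tag{9}$$

Let $\Gamma^\circ$ be $\Gamma$ with the pole removed and its incident wires retained as half-edges. Label each element with its function and its numbered ports, recording which ports carry half-edges. Assign each wire to the element whose input it is, and each output wire to the element that feeds it.

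The diagonal entries of $\Phi(Z)$ at the wires assigned to an element are determined by the labelled ball of radius $\ell$ about that element, for a computable $\ell>M$. Let $\tau(C)$ be the sum of all these entries, each calculated from the ball in the universal covering of the relevant component of $\Gamma^\circ$.

Under a lift, $\tau$ is multiplied by $|\Omega|$. If $\Gamma^\circ$ has no cycles of length at most $2\ell+1$, then $\tau(C)=\operatorname{tr}\Phi(Z)$. Free groups are residually finite $p$-groups, so every $C\in\mathcal C_M$ has a lift that satisfies (7) and has no such cycles. Applying (9) to this lift gives

$$\operatorname{rk}C-|C|/M\le\tau(C)\le\gamma\|C\|.$$

Together with (8), this yields

$$\gamma-O(1/M)\le\gamma_M\le\gamma,\qquad\text{where }\ \gamma_M=\sup_{C\in\mathcal C_M}\frac{\tau(C)}{\|C\|}. \tag{10}$$

**d. Reduction to linear programming.** We use the usual matching construction for graphs with prescribed tree neighborhoods (cf. [18]).

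A *type* is a labelled rooted tree of radius at most $\ell$ satisfying three conditions:

- every label prescribes between 1 and $M$ wires fed;
- every vertex at distance less than $\ell$ from the root has the edges prescribed by its label;
- no directed path contains more than $M$ elements.

There are finitely many types. Each element of a circuit in $\mathcal C_M$ has a type, namely its ball in the universal covering. Both $\tau(C)$ and $\|C\|$ are linear forms, with computable rational coefficients, in the numbers of elements of each type.

An edge at the root of a type has an *edge type*. It consists of the two port numbers and the branches on the two sides of the edge, each truncated at depth $\ell-1$. In a circuit, every edge type occurs equally often at initial and at terminal ends of edges. These conditions are homogeneous linear equations in the numbers of elements of each type.

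Conversely, take a nonzero solution in nonnegative integers. Take that many elements of each type, and match the initial and terminal ports of each edge type arbitrarily. By induction on $j\le\ell-1$, the depth-$j$ branch at each element, away from any one port, agrees in the universal covering with the branch in its declared type. Hence each element has its declared type.

In particular, the universal covering has no directed path of more than $M$ elements, so the network is acyclic. Every element feeds a wire, and hence leads to an output. The network is therefore a circuit in $\mathcal C_M$.

Thus $\gamma_M$ is the maximum of a rational linear form on a rational polytope, namely the set of nonnegative solutions normalized to have cost 1. It can be computed exactly. By (10), Theorem 2 follows. ∎

## LITERATURE CITED

[1] V. I. Shestakov, "Punched-card method of synthesizing sequential systems of multiposition relays," Automation and Remote Control 20, 11 (1959), 1457–1466.

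[2] T. K. Berends and A. A. Tal', "Pneumatic switching circuits," Automation and Remote Control 20, 11 (1959), 1446–1456.

[3] C. E. Shannon, "The synthesis of two-terminal switching circuits," Bell System Tech. J. 28 (1949).

[4] O. B. Lupanov, "On a method of circuit synthesis" [in Russian], Izv. VUZ, Radiofizika 1, 1 (1958).

[5] V. A. Orlov, "Realization of functions from $P_k$ by circuits in an arbitrary basis of functional elements" [in Russian], Dokl. Akad. Nauk 359 (1998).

[6] V. A. Orlov, "Complexity of implementing functions of $k$-valued logic by circuits and formulas in functionally complete bases," Discrete Appl. Math. 135 (2004).

[7] A. Jaikin-Zapirain, "Free groups are $L^2$-subgroup rigid," arXiv:2403.09515 (version of February 2026).

[8] D. Kielak, "Residually finite rationally solvable groups and virtual fibring," J. Amer. Math. Soc. 33 (2020).

[9] B. Okun and K. Schreve, "Orders and fibering," arXiv:2403.16102.

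[10] O. B. Lupanov, "On an approach to the synthesis of control systems: the principle of local coding" [in Russian], Problemy Kibernetiki 14 (1965).

[11] T. J. McCabe, "A complexity measure," IEEE Trans. Software Engineering SE-2 (1976).

[12] M. Larsen, "Word maps have large image," Israel J. Math. 139 (2004).

[13] V. Alekseev, J. Schneider and A. Thom, "On the asymptotic equidistribution of word values in symmetric groups," arXiv:2507.13928.

[14] "Polymatroids on free groups," arXiv:2612.51137.

[15] P. A. Linnell, "Division rings and group von Neumann algebras," Forum Math. 5 (1993).

[16] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," J. Comput. System Sci. 18 (1979).

[17] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues," Geom. Funct. Anal. 4 (1994).

[18] G. Elek, "On the limit of large girth graph sequences," Combinatorica 30 (2010).
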